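\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{prp}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\up}{u^{\mathrm p}}
\newcommand{\uf}{u^{\mathrm f}}
\newcommand{\uc}{u^{\mathrm c}}
\newcommand{\oc}{\omega^{\mathrm c}}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Exact Gain Bounds in Minimax Dual Control Are Undecidable\\ for One Unknown Input Sign}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Explicit solutions have recently been found for several minimax dual control problems. We show that no such solution, in a form that an algorithm can check, covers all linear systems whose input matrix is known up to a sign. For the cost $|x|^2+|u|^2$ and rational data, it is undecidable whether a given non-strict $\ell_2$-gain bound can be met. This holds for stable systems of fixed dimension, both for deterministic controllers and for randomized controllers facing disturbances that see the applied inputs. If no input direction is worth exploring, the problem reduces to an $H_\infty$ norm test. One such direction is enough for undecidability.
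\end{abstract}

\section{Introduction}
This paper asks how far exact solutions in minimax adaptive control can reach. The test case is a linear system in which everything is known except one sign:

\smallskip
\textbf{Sign Problem:}
{\it Given $A\in\R^{n\times n}$, $B\in\R^{n\times m}$ and $\gamma>0$, determine whether there is a control law $u_t=\mu_t(x_0,\ldots,x_t)$ such that the solutions of
\begin{align}
x_{t+1}=Ax_t+iBu_t+w_t,\qquad x_0=0, \label{eq:plant}
\end{align}
satisfy
\begin{align}
\E\sum_{t=0}^{T-1}\big(|x_t|^2+|u_t|^2\big)\le\gamma^2\,\E\sum_{t=0}^{T-1}|w_t|^2 \label{eq:gain}
\end{align}
for both signs $i=\pm1$, all horizons $T$ and all disturbances.}
\smallskip

Such a law is called a \emph{solution}. A randomized law may also depend, measurably, on a random seed, and deterministic laws count as a special case. The sign is fixed before the seed is drawn. The disturbance $w_t$ may be any measurable function of the states and inputs up to time $t$.

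This is the linear quadratic problem of Rantzer \cite{cones} for the model set $\{(A,B,I),(A,-B,I)\}$. The order of play is that of the Bellman equation in \cite{cones}, where the next state is chosen after the input. That paper expresses value functions through cones of quadratic forms. Its explicit example, with $B^\top B=I$, uses three forms for each pair $(A,\pm B)$: one for each sign and one for their average. One may hope that a richer finite description would handle an arbitrary pair.

We prove that this is impossible. The dividing line is as follows.
\begin{itemize}
\item If $\gamma\|B\|\le1$, then the Sign Problem is solvable if and only if $u=0$ solves it.
\item If one singular value of $\gamma B$ may exceed $1$, however slightly, then the problem is undecidable for rational data. This holds with $A$ stable and with $n$ and $m$ fixed.
\end{itemize}
Consequently, some solvable instance has no semialgebraic solution to its Bellman inequality. The results concern the exact bound \eqref{eq:gain}. They do not rule out approximation of the optimal gain.

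The proof uses the dual effect of the input. The controller has one budget for each sign, and the disturbance can force it to spend both on a probing input. After that, every input is dictated by the last observation. By confirming or contradicting the sign on which the controller acts, the disturbance writes a binary word, and the plant runs a computation on that word.

\section{Notation}
We write $|x|$ for the Euclidean norm, $|x|_Q^2=x^\top Qx$, $\|A\|$ for the spectral norm, $\langle S,Z\rangle$ for the trace of $S^\top Z$ and $[X]_+=\max\{X,0\}$. Stacked vectors are written $(x,u)$. A matrix is \emph{stable} if its spectral radius is below one. When the time index is omitted, a prime marks the next time step. The \emph{weighted} Sign Problem has $|x_t|_Q^2+|u_t|_R^2$ on the left of \eqref{eq:gain}, where $Q,R\succ0$.

Since $w_t$ may depend on $u_t$, the disturbance can prescribe any state sequence. The inputs are then the same random variables for both signs. If the law is a solution, they have finite second moments. This follows by induction from the gain bound with $T=t+1$ and $w_t=0$.

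A \emph{Post system} consists of five pairs $(f_j,g_j)$ of words over the alphabet $\{1,2\}$. A \emph{match} is an index sequence $j_1,\ldots,j_l$ with $j_1=1$ and $f_{j_1}\cdots f_{j_l}=g_{j_1}\cdots g_{j_l}$. Neary \cite{neary} proved that the existence of such a sequence, without the condition $j_1=1$, is undecidable. The five possible first indices can be tried in turn, so the existence of a match is undecidable too.

\section{Background}
The conflict between regulation and learning was formulated by Feldbaum \cite{feldbaum}. Worst-case versions with an $\ell_2$ criterion were studied in \cite{didinsky,vinnicombe}. For finite model sets, and for $(A,\pm B)$ in particular, \cite{finite} gives a Bellman equation and sufficient matrix inequalities, and proposes them as a step towards an exact formula for the optimal gain. See also \cite{cederberg}. Explicit solutions of the Bellman equation or inequality for special model classes are presented in \cite{statesign,fully,cones,single}. An exact value for a scalar problem with a different criterion is obtained in \cite{ho}.

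Undecidability in control is surveyed in \cite{survey}. The closest results known to us concern products of matrices. Paterson \cite{paterson} encoded Post's problem by $3\times3$ matrices, and we use his idea. Blondel and Tsitsiklis \cite{jsr} showed that it is undecidable whether a joint spectral radius is at most one. In those problems, switching between matrices is part of the formulation. In \eqref{eq:plant} the plant is time-invariant, so the switching has to be produced by the game. Blondel and Gevers \cite{gevers} proved that simultaneous stabilizability of three plants by a linear controller is ``rationally undecidable''. This excludes a class of formulas but does not exclude algorithms.

The completion of squares in Section~\ref{sec:budget} is standard in $H_\infty$ theory \cite{basar}.

\section{The Boundary of Decidability}

\begin{thm}\label{thm:weak}
Suppose that $\gamma\|B\|\le1$. Then the Sign Problem has a solution, deterministic or randomized, if and only if $u=0$ is a solution.
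\end{thm}

\begin{proof}
Take a solution, prescribe a state sequence and average \eqref{eq:gain} over the two signs. This gives
\[
\sum_{t<T}\big(|x_t|^2+\E|u_t|^2\big)\le\gamma^2\sum_{t<T}\big(|x_{t+1}-Ax_t|^2+\E|Bu_t|^2\big).
\]
Since $\gamma|Bu_t|\le|u_t|$, the input terms can be removed. What remains is \eqref{eq:gain} for $u=0$.
\end{proof}

In this case it suffices to check that $A$ is stable and $\|(zI-A)^{-1}\|_\infty\le\gamma$. The main result shows what happens just outside this case.

\begin{thm}\label{thm:main}
Fix a rational $\delta>0$. From any Post system one can compute an integer $\gamma$ and rational matrices $A,B$, with $n=545$ and $m=212$, such that the following are equivalent:
\begin{itemize}
\item[$(i)$] The Post system has no match.
\item[$(ii)$] The Sign Problem has a deterministic solution.
\item[$(iii)$] The Sign Problem has a randomized solution.
\end{itemize}
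Moreover, $A$ is stable, $\gamma\|B\|\le1+\delta$, and exactly one singular value of $\gamma B$ exceeds $1$. In particular, $(ii)$ and $(iii)$ are undecidable on such instances.
\end{thm}

\begin{rmk}
For deterministic laws, $(ii)$ is equivalent to the optimal gain being at most $\gamma$. Indeed, suppose that solutions exist for a sequence of gains decreasing to $\gamma$. Along any fixed state sequence, the induction in Section~2 bounds each $u_t$ uniformly over these solutions. By Tychonoff's theorem the laws have a pointwise cluster point, and it satisfies \eqref{eq:gain}.
\end{rmk}

The next three sections prove Theorem~\ref{thm:main}. The dimensions have not been optimized.

\section{Reduction to a Budget Game}\label{sec:budget}
Let $\gamma>1$ and $p:=1-\gamma^{-2}$. Consider matrices $L,N,K$ such that
\begin{align}
pN^\top L=-K,\qquad p\|N\|^2<1,\qquad \|L\|^2<\gamma^2-2,\qquad L+NK\text{ is stable}. \label{eq:hyp}
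\end{align}
They define a weighted Sign Problem with
\begin{align}
A=\gamma^{-2}L,\quad B=\gamma^{-2}N,\quad Q=(\gamma^2-1)I+K^\top K-pL^\top L,\quad R=I-pN^\top N. \label{eq:data}
\end{align}
Here $\|A\|<1$, $Q\succ I$ and $R\succ0$. Put $k_t:=Kx_t$ and $\omega_t:=x_{t+1}-Lx_t$. Prescribing $\omega$ is the same as prescribing the states, and the controller knows $\omega_0,\ldots,\omega_{t-1}$ at time $t$. Define the \emph{budgets}
\[
W^i_t:=\sum_{l=0}^{t-1}|\omega_l-iNu_l|^2-\sum_{l=0}^{t}|u_l-ik_l|^2,\qquad i=\pm1.
\]
We call the terms of the first sum \emph{income} and those of the second \emph{payments}.

\begin{prp}\label{prp:budget}
For the weighted problem \eqref{eq:hyp}--\eqref{eq:data}:
\begin{itemize}
\item[(a)] A deterministic law that gives $W_t^i\ge0$ for all $i$, $t$ and $\omega$ is a solution.
\item[(b)] Every randomized solution gives $\E W^i_\tau\ge0$ for each sign $i$, each prescribed sequence $\omega$ and each bounded stopping time $\tau$ of the input sequence.
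\end{itemize}
\end{prp}

\begin{proof}
With $v=Lx+iNu$ we have $w=x'-\gamma^{-2}v$, so $\gamma^2|w|^2=|x'-v|^2+(\gamma^2-1)|x'|^2-p|v|^2$. Expanding $p|v|^2$ by means of $pN^\top L=-K$ gives
\begin{align}
|x|_Q^2+|u|_R^2-\gamma^2|w|^2=|u-ik|^2-|\omega-iNu|^2+(\gamma^2-1)\big(|x|^2-|x'|^2\big). \label{eq:squares}
\end{align}
Summation proves (a).

For (b), let the disturbance follow the prescribed sequence for $t<\tau$ and then choose $\omega_\tau=iNu_\tau$. For $t>\tau$, define a reference trajectory by
\[
x^*_{\tau+1}=x_{\tau+1},\qquad x^*_{t+1}=(L+NK)x^*_t,\qquad u_t^*=iKx_t^*,
\]
and apply $w_t=x^*_{t+1}-Ax^*_t-iBu^*_t$ whatever the controller does. Since $L+NK$ is stable, $\E\sum_t|w_t|^2<\infty$. The gain bound then shows that all second moments are finite and that $\E|x_T|^2\to0$.

The residuals $u-ik$ and $\omega-iNu$ are linear in the trajectory and vanish on $(x^*,u^*)$. For $t>\tau$ they therefore equal the residuals of $(x-x^*,u-u^*)$. This difference is a trajectory with zero disturbance and zero state at time $\tau+1$. Applying \eqref{eq:squares} to it gives
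\[
\sum_{t=\tau+1}^{T-1}\big(|u_t-ik_t|^2-|\omega_t-iNu_t|^2\big)\ge0.
\]
Now sum \eqref{eq:squares} along the actual trajectory and use the gain bound. For large $T$ we get $\E W^i_\tau\ge-(\gamma^2-1)\E|x_T|^2$, and (b) follows.
\end{proof}

The weights can be removed at the price of more states and inputs.

\begin{prp}\label{prp:weights}
Suppose that $\gamma$ and the data \eqref{eq:data} are rational, with $n_0$ states and $m_0$ inputs. Then one can compute rational $\tilde A,\tilde B$, with $5n_0$ states and $4m_0$ inputs, whose Sign Problem is equivalent to the weighted one, both for deterministic and for randomized laws. Moreover, $\tilde A$ is stable and $\tilde B\tilde B^\top=\diag\{BR^{-1}B^\top,0\}$.
\end{prp}

\begin{proof}
By $LDL^\top$ factorization and Lagrange's four-square theorem, there are rational $C\in\R^{4n_0\times n_0}$ and $\Theta\in\R^{m_0\times4m_0}$ with $C^\top C=p(Q-I)$ and $\Theta\Theta^\top=R^{-1}$. Put $u=\Theta\tilde u$ and add the state equation $\zeta'=Cx+\hat w$. Then $|u|_R\le|\tilde u|$, with equality for $\tilde u=\Theta^\top Ru$, and
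\[
|\zeta'|^2-\gamma^2|\hat w|^2=|x|^2_{Q-I}-(\gamma^2-1)|\zeta'-Cx/p|^2.
\]
Hence a solution of the weighted problem solves the new one by ignoring $\zeta$ and using $\tilde u=\Theta^\top Ru$.

Conversely, run a solution of the new problem with the simulated state $\zeta'=Cx/p$. We may assume that $\E\sum_{t<T}|w_t|^2<\infty$, so that all second moments are finite by induction. The gain bound over $T+1$ steps, with zero disturbance in the last step, gives the weighted bound over $T$ steps.
\end{proof}

\section{Construction of the System}

\subsection{Encoding the words}
Write $\kappa=(\kappa^+,\kappa^-,\kappa^0)\in\R^{25}\times\R^{25}\times\R$ and $e=(0,0,1)$. For matrices $G\in\R^{25\times51}$ and $H\in\R^{54\times51}$, define
\[
q(\kappa):=|G\kappa|^2-|H\kappa|^2,\qquad F_+\kappa:=(G\kappa,0,0),\qquad F_-\kappa:=(0,G\kappa,0).
\]
For a word $\mathbf s=s_1\cdots s_j$ of signs, possibly empty, put $F_{\mathbf s}:=F_{s_j}\cdots F_{s_1}$ and $|\mathbf s|:=j$.

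\begin{prp}\label{prp:code}
From a Post system one can compute rational $G$ and $H$, of norm at most $1/4$ and with $H$ of full column rank, such that:
\begin{itemize}
\item[(a)] If there is no match, then $q(F_{\mathbf s}(\kappa+\lambda e))\le q(F_{\mathbf s}\kappa)$ for all $\mathbf s$, all $\lambda\in\R$ and all $\kappa$ with $\kappa^0=0$.
\item[(b)] If there is a match, then there is a word $s_1\cdots s_l$ such that $q(F_{s_1\cdots s_j}e)$ is zero for $0\le j<l$ and positive for $j=l$.
\end{itemize}
\end{prp}

\begin{proof}
Let $[f]$ be the integer whose base $3$ digits form the word $f$. Distinct words give distinct integers. Define maps on $\R^3$ by
\begin{align*}
P_j(X,Y,Z)&=\big(3^{|f_j|}X+[f_j]Z,\;3^{|g_j|}Y+[g_j]Z,\;Z\big),\qquad j=1,\ldots,5,\\
\hat P(X,Y,Z)&=\big(X,\,Y,\,\tfrac45Z,\,X-Y\big),
\end{align*}
and put $P_6=I$ and $v_*=P_1(0,0,1)$. Call a vector \emph{legal} if it is obtained from $v_*$ by a product of the $P_j$. Legal vectors have the form $(X,Y,1)$ with integers $X,Y$. A match exists if and only if $X=Y$ for one of them. On a legal vector, the form
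\[
\chi(v):=|v|^2-|\hat Pv|^2=\tfrac9{25}Z^2-(X-Y)^2
\]
is positive if $X=Y$ and negative otherwise.

Divide $y\in\R^{25}$ into cells $(z_0,\ldots,z_6;v_1,\ldots,v_6)$, with $z_j\in\R$ and $v_j\in\R^3$. Let $y_*$ be the unit vector of cell $z_0$, and put
\begin{align*}
\Gamma_+y&=(0,z_0,\ldots,z_5;\;0,v_1,\ldots,v_5),\\
\Gamma_-y&=\big(0,\ldots,0;\;z_6v_*+\textstyle\sum_{j=1}^6P_jv_j,\,0,\ldots,0\big),\\
Jy&=(z_0,\ldots,z_5,\;z_6v_*,\;P_1v_1,\ldots,P_5v_5,\;\hat Pv_6),\\
G\kappa&=\rho\,(\Gamma_+\kappa^++\Gamma_-\kappa^-+\kappa^0y_*),\qquad H\kappa=\rho\,(\kappa^+,J\kappa^-,\kappa^0).
\end{align*}
A small rational $\rho>0$ gives the norm bounds, and $H$ is injective. For $j\ge1$, we have $q(F_{s_1\cdots s_j}\kappa)=\rho^{2j}q_{s_j}(y_j)$, where $y_j=\Gamma_{s_{j-1}}\cdots\Gamma_{s_1}G\kappa$ and
\[
q_+(y)=-z_6^2-|v_6|^2,\qquad q_-(y)=|\Gamma_-y|^2-|Jy|^2.
\]
The cells $z_0,\ldots,z_5$ enter $q_-$ only through $-z_0^2-\cdots-z_5^2$. If $y$ is supported on a single one of the other cells, then $q_-(y)=\chi(v_6)$.

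(a) The vector $y_*$ is orthogonal to the ranges of $\Gamma_\pm$, so equality holds for the empty word. For $j\ge1$, split $y_j$ into an old part coming from $\kappa$ and a new part coming from $\lambda e$. There are three cases.

If $j\le6$ and $s_1,\ldots,s_{j-1}$ are all plus, then the new part lies in cell $z_{j-1}$, where the old part is zero. It can only decrease $q_\pm$.

If a minus occurs among the first $\min\{j-1,6\}$ signs, then the new part has been erased.

Otherwise $j\ge7$ and the first six signs are plus, so the old part has been erased. The new part is zero, or lies in $z_6$, or is a multiple of a legal vector in one $v$-cell. Since there is no match, $q_\pm\le0$ on it.

(b) Let $1,j_2,\ldots,j_d$ be a match. Start with six plus signs and a minus, which puts a multiple of $v_*$ in $v_1$. For each $j=j_2,\ldots,j_d,6$ in turn, append $j-1$ plus signs and a minus, which applies $P_j$. A plus is never used while $z_6$ or $v_6$ is occupied. Hence $q$ vanishes until the last sign, where it is a positive multiple of $\chi(X,X,1)>0$.
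\end{proof}

\subsection{The plant}
Put $c=144/145$ and $\epsilon=17/145$. Then $c^2+\epsilon^2=1$ and $\eta:=\epsilon/c<1/8$. The parameters $\alpha\in(1,2]$ and $a,b>0$, with $a^2+b^2=1$, will be chosen below.

The state has blocks $x^{(0)},\ldots,x^{(7)}$ and total dimension $109$. We abbreviate $r:=x^{(0)}$. The input $u=(\up,\uf,\uc)\in\R\times\R\times\R^{51}$ has a probing part, a part used to force the probing, and a computing part. Define $Kx=(0,\phi,\kappa)$ by
\[
\phi=\tfrac12\big((1+a)x^{(2)}-bx^{(1)}\big),\qquad
\kappa^\pm=\tfrac12\big(\epsilon x^{(5)}\pm x^{(4)}/c\big),\qquad
\kappa^0=\tfrac12x^{(1)}+\tfrac14x^{(3)},
\]
and define $L$ and $N$ by the table
\[
\begin{array}{c|c|c|c}
\text{block}&\text{size}&Lx&Nu\\\hline
0&1&0&0\\
1&1&0&\alpha\up\\
2&1&\alpha br/(1+a)&0\\
3&1&2\alpha r&0\\
4&25&0&cG\uc\\
5&25&G\kappa/\epsilon&0\\
6&54&-H(H^\top H)^{-1}\kappa/(p\epsilon)&\epsilon H\uc\\
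7&1&-4\phi/p&\uf/4
\end{array}
\]
The equation $x'=Lx+\omega$ gives $r'=\omega^{(0)}$ and
\begin{align}
2\phi'&=-b\big(\omega^{(1)}-\alpha r\big)+(1+a)\omega^{(2)}, \label{eq:phi}\\
2(\kappa^0)'&=\omega^{(1)}+\alpha r+\tfrac12\omega^{(3)}, \label{eq:start}\\
2(\kappa^\pm)'&=G\kappa+\epsilon\omega^{(5)}\pm\omega^{(4)}/c. \label{eq:switch}
\end{align}
In particular, for $s=\pm1$,
\begin{align}
r=0,\ \ \omega=sNk\quad\Longrightarrow\quad r'=\phi'=0,\ \ \kappa'=F_s\kappa. \label{eq:pure}
\end{align}

Blocks 6 and 7 give $pN^\top L=-K$. If $\omega=Nk$ at all times, then $r=0$ after one step, and $k$ tends to zero by \eqref{eq:pure}. Since $x'$ is then a linear function of $(r,k)$, the matrix $L+NK$ is stable. The largest singular value of $N$ is $\alpha$, and the others are at most $1/4$.

The parameters are chosen in the following order. From $G$ and $H$, compute a bound $\Lambda\ge\|L\|$ that is valid for all $p\ge1/2$ and all admissible $\alpha,a,b$. Take an integer $\gamma\ge\Lambda+2$. Next take a rational $\alpha>1$ so close to one that
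\begin{align}
p\alpha^2<1,\qquad \frac{\gamma^{-2}\alpha^2}{1-p\alpha^2}\le(1+\delta)^2. \label{eq:alpha}
\end{align}
Finally take a rational point $(a,b)$ on the unit circle with $a,b>0$ and
\begin{align}
\alpha^2(3a-1)>2. \label{eq:a}
\end{align}

Now \eqref{eq:hyp} holds. Proposition~\ref{prp:weights} gives the instance of Theorem~\ref{thm:main}, with $545$ states and $212$ inputs. The nonzero squared singular values of $\gamma\tilde B$ are $\gamma^{-2}\nu^2/(1-p\nu^2)$, where $\nu$ runs through the singular values of $N$. Such a value exceeds one exactly when $\nu>1$. Together with \eqref{eq:alpha}, this proves the claims about $B$.

\section{Proof of the Equivalence}
The implication $(ii)\Rightarrow(iii)$ is immediate. By Proposition~\ref{prp:weights}, the other two can be proved for the weighted problem.

\subsection{A match defeats every controller}
\begin{proof}[Proof of $(iii)\Rightarrow(i)$]
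Suppose that there are both a randomized solution and a match. We use Proposition~\ref{prp:budget}(b) repeatedly.

\emph{Step 1: Probing is forced.}
Since $W_0^i=-|u_0|^2$, we have $u_0=0$ almost surely. Let $\omega_0$ be the unit vector of block 0. Then $r_1=1$, $k_1=0$ and $W_1^i=1-|u_1|^2$. Write $u_1=(\lambda,\bar u)$ with $\lambda=\up_1$.

Consider the continuation $\omega_1^{(1)}=-\alpha$, $\omega_1^{(2)}=2\alpha a/b$, with all other blocks zero. It gives $k_2=(0,\alpha(1+a)/b,0)$. Let $u_2$ be the response and put
\[
X_i:=\E\big[|u_2-ik_2|^2\;\big|\;u_1\big]-|\omega_1-iNu_1|^2.
\]
Take $\tau=2$ if $X_i>0$ and $\tau=1$ otherwise. Adding the resulting inequalities for the two signs gives
\begin{align}
\E\big(2|u_1|^2+[X_+]_++[X_-]_+\big)\le2. \label{eq:force}
\end{align}
For every $u_2$,
\[
a|u_2-k_2|^2+|u_2+k_2|^2\ge\frac{4a}{1+a}|k_2|^2=\frac{4\alpha^2a(1+a)}{b^2},
\]
while
\[
|\omega_1-iNu_1|^2\le\alpha^2(1+i\lambda)^2+4\alpha^2a^2/b^2+|\bar u|^2/16.
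\]
For $0\le\lambda\le1$, it follows that
\begin{align*}
[X_+]_++[X_-]_+\ge aX_++X_-&\ge\alpha^2\big(4a-a(1+\lambda)^2-(1-\lambda)^2\big)-|\bar u|^2/8\\
&=\alpha^2(1-\lambda)\big(3a-1+(1+a)\lambda\big)-|\bar u|^2/8\\
&\ge\alpha^2(3a-1)(1-\lambda^2)-|\bar u|^2/8.
\end{align*}
Exchanging the signs gives the same bound on $[X_+]_++[X_-]_+$ for $-1\le\lambda\le0$. By \eqref{eq:a}, the integrand in \eqref{eq:force} is at least $2$ for $|\lambda|\le1$, with equality only if $|\lambda|=1$ and $\bar u=0$. For $|\lambda|>1$ it exceeds $2$. Hence $u_1=(\pm1,0,0)$ and $W_1^+=W_1^-=0$ almost surely.

\emph{Step 2: The computation is forced.}
Keep $\omega_0$, and hence $u_1$, but now let $\omega_1^{(1)}=\alpha$ with all other blocks zero. Then $r_2=0$ and $k_2=(0,0,\alpha e)$, so $|k_2|=|\omega_1|$. Take the word in Proposition~\ref{prp:code}(b), put $s_{l+1}=+$, and prescribe
\[
\omega_t=s_{t-1}Nk_t,\qquad t=2,\ldots,l+2.
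\]
By \eqref{eq:pure}, $\kappa_t=\alpha F_{s_1\cdots s_{t-2}}e$ for these $t$, and
\begin{align}
|k_{t+1}|^2-|\omega_t|^2=|G\kappa_t|^2-c^2|G\kappa_t|^2-\epsilon^2|H\kappa_t|^2=\epsilon^2q(\kappa_t). \label{eq:deficit}
\end{align}

Suppose that, almost surely, $W_t^+=W_t^-=0$ and $\omega_t=i_tNu_t$ for a sign $i_t$ determined by $u_t$. This holds for $t=1$. For each $i$, take $\tau=t+1$ if $i_t=i$ and $\tau=t$ otherwise. Then $W^i_\tau$ equals $-|u_{t+1}-ik_{t+1}|^2$ on the first event and zero on the second. Therefore $u_{t+1}=i_tk_{t+1}$ almost surely, and
\[
W_{t+1}^{i_t}=0,\qquad W_{t+1}^{-i_t}=4|\omega_t|^2-4|k_{t+1}|^2.
\]
By \eqref{eq:deficit}, the hypothesis propagates up to $t=l+2$. At that time $q(\kappa_t)>0$, so $W^+_{l+3}+W^-_{l+3}<0$ almost surely. This contradicts Proposition~\ref{prp:budget}(b).
\end{proof}

\subsection{A controller when there is no match}
The disturbance need not choose $\omega=\pm Nk$. We must show that any other choice gives the controller enough income to cover its consequences. For $\sigma=(\sigma_+,\sigma_-)\in\R^2_+$, put
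\[
\Psi(\sigma):=\sigma_++\sigma_-+\sqrt{\sigma_+\sigma_-},\qquad
\beta(\sigma):=\frac{\sqrt{\sigma_-}-\sqrt{\sigma_+}}{\sqrt{\sigma_-}+\sqrt{\sigma_+}},\qquad\beta(0):=0.
\]
The function $\Psi$ is homogeneous of degree one, and it is superadditive by the Cauchy--Schwarz inequality. We will also use the identity
\begin{align}
|\omega-h|^2|\omega+h|^2=\big(|\omega|^2-|h|^2\big)^2+4|h|^2|\omega_\perp|^2, \label{eq:product}
\end{align}
where $\omega_\perp$ is the component of $\omega$ orthogonal to $h$.

\begin{prp}\label{prp:step}
Suppose that $\Psi(\sigma)\ge4|\kappa|^2$ and $|h|\le|\kappa|/4$, and let $\beta=\beta(\sigma)$. Then $\ell_i:=\sigma_i-|\beta\kappa-i\kappa|^2\ge0$ for $i=\pm1$. Moreover, for every $\omega$, the pair $\tilde\sigma_i:=\ell_i+|\omega-i\beta h|^2$ satisfies
\[
\Psi(\tilde\sigma)\ge\Psi(\sigma)-4|\kappa|^2+2|\omega|^2+2|h|^2+|\omega-h||\omega+h|.
\]
\end{prp}

\begin{proof}
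If $\kappa=0$, then $h=0$ and superadditivity gives the claim. Otherwise, split $\sigma$ into two proportional parts, one of which has $\Psi=4|\kappa|^2$. Since $\beta$ is invariant under scaling, superadditivity reduces the claim to the case $\Psi(\sigma)=4|\kappa|^2$. By symmetry, assume that $\sigma_+\le\sigma_-$.

With $\Sigma=\sqrt{\sigma_+}+\sqrt{\sigma_-}$, we have $|\beta-i|=2\sqrt{\sigma_i}/\Sigma$ and $4|\kappa|^2=\Sigma^2-\sqrt{\sigma_+\sigma_-}$. Hence
\[
\ell_i=\sigma_i\sqrt{\sigma_+\sigma_-}\,/\,\Sigma^2=\sigma_i(1-\beta^2)/4\ge0.
\]
Put $D:=(1-\beta^2)|h|^2$. Since $\sigma_-\ge\frac43|\kappa|^2\ge16|h|^2$, we get $\ell_-\ge4D$. Therefore
\begin{align*}
\tilde\sigma_++\tilde\sigma_-&\ge2|\omega|^2+2|h|^2+2D,\\
\tilde\sigma_+\tilde\sigma_-&\ge|\omega-\beta h|^2|\omega+\beta h|^2+4D|\omega_\perp|^2
=\big(|\omega|^2-|h|^2+D\big)^2+4|h|^2|\omega_\perp|^2.
\end{align*}
By \eqref{eq:product} and the triangle inequality in $\R^2$, $\sqrt{\tilde\sigma_+\tilde\sigma_-}\ge|\omega-h||\omega+h|-D$. Adding the two bounds completes the proof.
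\end{proof}

\begin{proof}[Proof of $(i)\Rightarrow(ii)$]
\emph{Step 1: The control law.}
Put
\[
\oc:=(\omega^{(4)},\omega^{(5)},\omega^{(6)}),\qquad h:=(cG\kappa,\,0,\,\epsilon H\kappa),\qquad
\pi:=\big(|\omega^{(3)}|^2,\;|\omega^{(1)}+\alpha r|^2\big).
\]
Then $|h|\le|\kappa|/4$. The controller keeps a pair $\sigma$, which starts at zero, and uses
\begin{align}
\up_t=r_t,\qquad \uf_t=\omega^{(2)}_{t-1}-\phi_t,\qquad \uc_t=\beta(\sigma_t)\kappa_t, \label{eq:law}
\end{align}
with $\omega_{-1}=0$. The update is $\sigma'=\tilde\sigma+\pi$, where $\tilde\sigma$ is given by Proposition~\ref{prp:step} with $\oc$ in place of $\omega$.

The income from block 0 pays exactly for the next $\up$. By \eqref{eq:phi}, the payment for the next $\uf$ is $|\omega^{(2)}|^2$ for $i=-1$. For $i=+1$ it is
\[
\big|a\omega^{(2)}-b(\omega^{(1)}-\alpha r)\big|^2\le|\omega^{(1)}-\alpha r|^2+|\omega^{(2)}|^2.
\]
The income from blocks 1--3 covers this payment and leaves at least $\pi_i$. The pair $\sigma$ records these amounts $\pi_i$, the income from blocks 4--6 and the earlier payments for $\uc$. Hence, at every time,
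\[
W^i\ge\sigma_i-|\uc-i\kappa|^2.
\]
By Propositions~\ref{prp:budget}(a) and~\ref{prp:step}, it suffices to prove that $\Phi:=\Psi(\sigma)-4|\kappa|^2$ stays nonnegative. This also keeps $\sigma$ in $\R_+^2$. We prove by induction that
\begin{align}
\Phi\ge\tfrac12U(\kappa),\qquad\text{where}\quad U(\kappa):=\sup_{\mathbf s}2^{|\mathbf s|}q(F_{\mathbf s}\kappa). \label{eq:invariant}
\end{align}
The quadratic form indexed by $\mathbf s$ has norm at most $8^{-|\mathbf s|}/16$. Thus $U$ is finite and $U\ge[q]_+$. The inequality \eqref{eq:invariant} holds at time zero. Assume that it holds at the current time.

\emph{Step 2: The change in $\Phi$.}
Let $y:=G\kappa$ and $\Delta:=|\oc-h||\oc+h|$. Choose the sign $s$ for which $d:=\oc-sh$ is shortest. The longer of the vectors $\oc\pm h$ has length at least $\max\{|h|,|d|\}$, and $c|y|\le|h|$. So
\begin{align}
c|y||d|\le\Delta,\qquad|d|^2\le\Delta. \label{eq:d}
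\end{align}
Equation \eqref{eq:start} gives $\Psi(\pi)\ge4|(\kappa^0)'|^2$. Superadditivity, Proposition~\ref{prp:step} and \eqref{eq:switch} then give
\begin{align}
\Phi'\ge\Phi+\Delta+2\big(|\oc|^2+|h|^2-|y+\epsilon\omega^{(5)}|^2-|\omega^{(4)}|^2/c^2\big). \label{eq:Phi}
\end{align}
Since $1/c^2=1+\eta^2$, the bracket is the sum of the three left-hand sides in
\begin{align}
|h|^2-|y|^2&=-\epsilon^2q(\kappa), \label{eq:e1}\\
|y|^2+|\omega^{(5)}|^2-|y+\epsilon\omega^{(5)}|^2&\ge-\eta\Delta, \label{eq:e2}\\
|\omega^{(6)}|^2-\eta^2|\omega^{(4)}|^2&\ge-\epsilon^2[q(\kappa)]_+-(2\eta+\eta^2)\Delta. \label{eq:e3}
\end{align}
Equation \eqref{eq:e1} follows from the definitions. For \eqref{eq:e2}, note that $h$ vanishes in block 5, so \eqref{eq:product} gives $2c|y||\omega^{(5)}|\le\Delta$.

For \eqref{eq:e3}, put $\xi:=\epsilon\min\{|y|,|H\kappa|\}$. Then $|\omega^{(6)}|\ge\xi-|d|$, so \eqref{eq:d} gives
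\[
|\omega^{(6)}|^2\ge\xi^2-2\xi|d|\ge\xi^2-2\eta\Delta.
\]
Also $|\omega^{(4)}|^2-c^2|y|^2=(\omega^{(4)}-cy)^\top(\omega^{(4)}+cy)\le\Delta$. Since $\epsilon^2|y|^2-\xi^2=\epsilon^2[q(\kappa)]_+$, this proves \eqref{eq:e3}.

Insert \eqref{eq:e1}--\eqref{eq:e3} in \eqref{eq:Phi} and use $\epsilon<\eta<1/8$ to get
\begin{align}
\Phi'\ge\Phi+(1-6\eta-2\eta^2)\Delta-4\epsilon^2U(\kappa)\ge\Phi+\tfrac15\Delta-\tfrac1{16}U(\kappa). \label{eq:Phi2}
\end{align}

\emph{Step 3: The change in $U$.}
Let $\hat\kappa$ be $\kappa'$ with its last entry replaced by zero. Since there is no match, Proposition~\ref{prp:code}(a) gives $U(\kappa')\le U(\hat\kappa)$. By \eqref{eq:switch},
\[
|\hat\kappa-F_s\kappa|^2=\tfrac12\big(\epsilon^2|d^{(5)}|^2+|d^{(4)}|^2/c^2\big)\le|d|^2.
\]
Moreover, $|F_s\kappa|=|y|$ and $U(F_s\kappa)\le U(\kappa)/2$. Every form in the definition of $U$ has norm at most $1/16$, so \eqref{eq:d} gives
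\[
U(\kappa')\le\tfrac12U(\kappa)+\tfrac1{16}|d|\big(2|y|+|d|\big)\le\tfrac12U(\kappa)+\tfrac14\Delta.
\]
Together with \eqref{eq:Phi2}, this shows that $\Phi'-\frac12U(\kappa')\ge\Phi-\frac12U(\kappa)$. Hence \eqref{eq:invariant} holds at all times, and \eqref{eq:law} is a solution.
\end{proof}

\section{Example without Explicit Solution}
As in \cite{finite,cones}, collect the past data in $Z_t=\sum_{l<t}(x_l,u_l,x_{l+1})(x_l,u_l,x_{l+1})^\top$, and put
\[
S_i:=\diag\{I,0\}-\gamma^2\begin{bmatrix}A&iB&-I\end{bmatrix}^\top\begin{bmatrix}A&iB&-I\end{bmatrix}.
\]
Call a set $\mathcal W$ of pairs $(x,Z)$ a \emph{certificate} if it contains $(0,0)$ and every $(x,Z)\in\mathcal W$ has the following two properties. First, $\langle S_i,Z\rangle\le0$ for both signs. Second, there is an input $u$ such that
\[
\big(\zeta,\;Z+(x,u,\zeta)(x,u,\zeta)^\top\big)\in\mathcal W\qquad\text{for all }\zeta.
\]
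A certificate defines a deterministic solution. Conversely, the pairs reached under a deterministic solution form a certificate. If a function $V\ge\max_i\langle S_i,Z\rangle$ with $V(0,0)=0$ satisfies the Bellman inequality
\[
V(x,Z)\ge\min_u\sup_\zeta V\big(\zeta,\;Z+(x,u,\zeta)(x,u,\zeta)^\top\big),
\]
then $\{V\le0\}$ is a certificate.

\begin{thm}\label{thm:example}
Among the instances in Theorem~\ref{thm:main}, there is one that has a deterministic solution but no semialgebraic certificate, even with arbitrary real coefficients.
\end{thm}

\begin{proof}
Fix bounds on the number and degrees of the polynomials that describe $\mathcal W$. The existence of a certificate within these bounds is a first-order sentence over the reals, so it is decidable by Tarski's theorem \cite{tarski}. Given a Post system, test larger and larger bounds while also searching for a match. By Theorem~\ref{thm:main}, at most one of the two searches succeeds. If every solvable instance had a semialgebraic certificate, then one of them would always succeed, and the existence of a match would be decidable.
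\end{proof}

\begin{rmk}
The proof gives existence and does not identify the instance. It shows more generally that the solvable instances are not recursively enumerable, for deterministic or for randomized laws. Solvability is therefore not equivalent to feasibility at some level of a computable hierarchy of matrix inequalities. Nor is it equivalent to the existence of a semialgebraic cone $\mathcal Q$, such as a finitely generated one, that satisfies the Bellman equation of \cite[Theorem~2]{cones}. The random input enters that equation only through its first two moments, so the same enumeration applies.
\end{rmk}

\end{document}
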